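# Minimax estimation of the noise level beyond stable laws: exact risk and a sharp tail threshold

Claude

*Autonomous unpublished manuscript*

We study the estimation of the scale of a supersmooth noise in a convolution model, when the Fourier transform of the signal has an exponential lower bound. Optimality results in this model were so far limited to stable noise. We compute the exact asymptotic minimax risk for every smoothness index $s>0$, under a weak condition on either the tails of the noise or the logarithmic derivative of its characteristic function. For stable noise, the result divides the published constant by four. The condition has a critical value, which we prove to be sharp. Above it, some noise distributions with all moments finite allow a rate faster than every power of $\log n$, and we find the best possible exponent. With finitely many moments, polynomial rates occur.

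*Keywords:* deconvolution; exact constant; minimax estimation; noise level; phase transition; semiparametric model

## 1. Introduction

Suppose that we observe
$$Y_i=X_i+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$
where all the variables $X_i,\varepsilon_i$ are independent. The $X_i$ have an unknown density $f$ with characteristic function $\Phi$. The $\varepsilon_i$ have a known density $f^\varepsilon$ with characteristic function $g$. The parameter of interest is $\sigma>0$. We write $f^\varepsilon_\sigma$ for the density of $\sigma\varepsilon$, and $\Phi^Y(u)=\Phi(u)g(\sigma u)$.

For known $\sigma$, the rates of estimation of $f$ go back to Carroll and Hall (1988) and Fan (1991). Gaussian noise of unknown variance was treated by Matias (2002) and Meister (2006). The closest work to ours is Butucea and Matias (2005). They estimate $\sigma$ at the rate $(\log n)^{r/s-1}$ when $|g(u)|\asymp e^{-|u|^s}$ and $|\Phi(u)|\ge ce^{-\alpha|u|^r}$ at infinity, with $r<s$. Their lower bound uses the semigroup property of stable laws, and so requires $s\le2$.

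Butucea, Matias and Pouet (2008) considered an unknown stable index, and Belomestny, Trabs and Tsybakov (2019) extended the Gaussian rate to high dimensions. For bounded signals, Kotekal (2024) found the Gaussian minimax rate, and Bariletto *et al.* (2026) gave inverse bounds for Gaussian, Cauchy and Laplace kernels. We know of no lower bound in the model of Butucea and Matias for a noise that is not stable.

Throughout, $0<r<s$ are fixed and we make the following two assumptions.

***Assumption A.*** *The density $f$ belongs to the class $\mathcal A$ defined by*
$$|\Phi(u)|\ge\underline\Phi(u):=ce^{-\alpha|u|^r}\qquad\text{for all }|u|\ge u_0,$$
*where $\alpha,c,u_0>0$ are fixed and $\underline\Phi(u_0)<1$.*

***Assumption N.*** *The function $g$ has no real zero, and $\log|g(u)|=-|u|^s+o(|u|^r)$ as $|u|\to\infty$.*

Stability will be replaced by either one of the next two conditions.

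***Assumption D($\kappa$)***, $\kappa\ge0$. *For large $u$, the function $g$ is continuously differentiable and $|g'(u)/g(u)|\le\exp\{(\kappa+o(1))u^r\}$.*

***Assumption T($\kappa$)***, $\kappa>0$. *As $x\to\infty$,*
$$\mathbb P(|\varepsilon|>x)\le\exp\{-(1+o(1))(\kappa^{-1}\log x)^{s/r}\}.$$

For $0<\delta<\sigma_0$, the local minimax risk is
$$\mathcal R_n(\delta)=\inf_{\sigma_n}\ \sup_{|\sigma-\sigma_0|\le\delta}\ \sup_{f\in\mathcal A}\mathbb E(\sigma_n-\sigma)^2,$$
where $\sigma_n$ ranges over all estimators. We put
$$\ell_n=\frac{\log n}2,\qquad \varphi_n(\sigma)=\frac{\alpha}{s\sigma^{r-1}}\,\ell_n^{\,r/s-1},\qquad \kappa_0=\frac{2\alpha}{\sigma_0^r}.$$
Our results, in the limit $n\to\infty$ followed by $\delta\to0$, are as follows.

- If D($\kappa$) or T($\kappa$) holds with $\kappa<\kappa_0$, the minimax risk is equivalent to $\varphi_n(\sigma_0)^2/4$, whatever the noise (Theorem 1).
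- If $\kappa>\kappa_0$, the smallest minimax risk compatible with T($\kappa$) is $\exp\{-(3\kappa-\kappa_0+o(1))\ell_n^{r/s}\}$ (Theorem 2).
- For each $p>0$, some noise with a finite $p$th moment has minimax risk at most $n^{-3/(2p+2)+o(1)}$ (Theorem 3).

The examples in the last two results satisfy $g(u)\asymp e^{-|u|^s}$. The decay of $g$ therefore does not determine the minimax rate.

Theorem 1 of Butucea and Matias (2005) states the constant $1$ where we find $1/4$, and this needs an explanation. Their class requires $|\Phi|\ge\underline\Phi$ for large $|u|$, without fixing $u_0$. If $u_0$ may depend on $f$, no estimator is uniformly consistent. Indeed, the pairs $(\sigma,f^\varepsilon_\tau)$ and $(\tau,f^\varepsilon_\sigma)$ give the same observations, and an arbitrarily small Laplace contamination puts both signals in the class. If $c$ and $u_0$ are fixed, the alternative used in their lower bound leaves the class: its Fourier transform has modulus about $e^{-3\alpha M^r}$ at a frequency $M\to\infty$. Theorem 1 below thus also corrects the stable case. We do not revisit their polynomial class or the estimation of $f$.

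Section 2 gives the exact risk below the threshold, and Section 3 the faster rates above it. Upper and lower bounds are proved in Sections 4 and 5. We write $h^*(u)=\int e^{iux}h(x)\,dx$, and $C$ denotes a constant whose value may change.

## 2. Estimation of the noise level below the threshold

### 2.1. The estimator

Let $\Theta=[\underline\sigma,\overline\sigma]\subset(0,\infty)$ be known to contain $\sigma$. Put
$$\hat\Phi_n(u)=\frac1n\sum_{k=1}^ne^{iuY_k},\qquad t_n=\frac{\log n}{\sqrt n}.$$
Let $\hat u$ be the largest integer in $[1,n]$ with $|\hat\Phi_n(\hat u)|\ge t_n$. We define $\hat\sigma_n^s$ as the projection on $[\underline\sigma^s,\overline\sigma^s]$ of
$$\hat u^{-s}\Big\{-\log|\hat\Phi_n(\hat u)|-\frac\alpha2\hat u^r\Big\}.$$
If there is no such integer, we set $\hat\sigma_n=\underline\sigma$.

This is the statistic of Butucea and Matias (2005) with two changes. Its one-sided bias is centred, and the frequency is selected by a level crossing, in the manner of Jin and Cai (2007).

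### 2.2. Exact risk and optimality

**Theorem 1.** *Under Assumptions A and N,*
$$\limsup_{n\to\infty}\ \sup_{\sigma\in\Theta}\ \sup_{f\in\mathcal A}\varphi_n(\sigma)^{-2}\,\mathbb E(\hat\sigma_n-\sigma)^2\le\frac14 .$$
*If moreover D($\kappa$) or T($\kappa$) holds for some $\kappa<\kappa_0$, then*
$$\lim_{\delta\to0}\liminf_{n\to\infty}\frac{\mathcal R_n(\delta)}{\varphi_n(\sigma_0)^2}=\lim_{\delta\to0}\limsup_{n\to\infty}\frac{\mathcal R_n(\delta)}{\varphi_n(\sigma_0)^2}=\frac14 .$$

Assumption D(0) holds for all stable laws, symmetric or not, and for Student laws. Assumption T($\kappa$) holds for every $\kappa$ as soon as $\mathbb E\exp(|\varepsilon|^\gamma)<\infty$ for some $\gamma>0$. After rescaling, this covers the logistic, Gumbel and log-chi-square laws, for which $s=1$.

If $g$ has real zeros and the rest of Assumption N holds, Theorem 1 remains true provided that $u_0$ is large enough. See the remark at the end of Section 5.2.

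## 3. Estimation of the noise level above the threshold

The estimator $\hat\sigma_n$ only uses the bounds $\underline\Phi\le|\Phi|\le1$. We now use the fact that $\Phi$ is positive definite. If $g$ oscillates irregularly enough, the quotient $g(\sigma u)/g(\tau u)$ cannot be close to a quotient of two characteristic functions from $\mathcal A$, unless $\sigma$ and $\tau$ are extremely close.

### 3.1. A family of noise distributions

Fix an integer $\nu>s/2$ and let
$$g_0(u)=\exp\{-(1+u^{2\nu})^{s/(2\nu)}\},\qquad \phi(y)=\exp\Big\{-\frac1{y(1-y)}\Big\}1_{(0,1)}(y).$$
Then $g_0(u)\le e^{-|u|^s}$, and the two are equivalent at infinity. For integers $K_j\ge2$, $j\ge2$, put
$$a_j=e^{-j^s}/j,\qquad b_j=j^sK_j,\qquad w_j=a_j\sqrt{K_j\log K_j}.$$
We assume that
$$\log K_j/\log j\to\infty,\qquad \sum_jw_j<\infty. \tag{1}$$
In particular, $K_j\le j^2e^{2j^s}$ for large $j$. With independent uniform signs $\zeta_{jk}=\pm1$, define
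$$G=g_0+\xi,\qquad \xi(u)=\sum_{j\ge J}a_j\sum_{k=0}^{K_j-1}\zeta_{jk}\,\phi\big(b_j(|u|-j)-k\big).$$
The interval $I_j=[j,j+j^{-s}]$ is thus cut into $K_j$ cells, each carrying one bump. Since $g_0\sim e^{-j^s}$ uniformly on $I_j$, we have $\xi=o(g_0)$. We take $J$ so large that $|\xi|\le g_0/2$ everywhere.

**Lemma 1.** *For almost every choice of signs, there are an even density $f^\varepsilon$ and constants $Z,c_1>0$ such that $g>0$, $g(u)=G(u)/Z$ for $|u|\ge1$, and*
$$\mathbb P(|\varepsilon|>x)\le Ce^{-c_1\sqrt x}+C\sum_{j\ge J}w_je^{-c_1\sqrt{x/b_j}},\qquad x>0. \tag{2}$$

This noise satisfies $g(u)\sim Z^{-1}e^{-|u|^s}$, and hence Assumption N. Put
$$L_j=\lceil\exp(j^{2s})\rceil,\qquad \mathcal U_j=\{l/L_j:\ l=0,1,\dots,L_j^2\},\qquad \rho_j=\underline\Phi\big((j+2)/\underline\sigma\big).$$

**Proposition 1.** *For almost every choice of signs, the following holds for every $\Theta$, every class $\mathcal A$ and all large $j$ such that*
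$$\rho_j>j^{3s+2}K_j^{-1/2}. \tag{3}$$
*If $\sigma,\tau\in\Theta$ and $f_1,f_2\in\mathcal A$ satisfy*
$$\max_{u\in\mathcal U_j}|\Phi_1(u)g(\sigma u)-\Phi_2(u)g(\tau u)|\le K_j^{-1/2}e^{-j^s}, \tag{4}$$
*then $|\sigma-\tau|\le\overline\sigma\,j^{3s+2}K_j^{-3/2}/\rho_j$.*

We fix signs for which both statements hold, and call the result the *noise associated with* $(K_j)$. It depends neither on $n$ nor on $\Theta,\alpha,c,u_0$.

### 3.2. Minimum distance estimator

Let $j_n$ be the largest $j$ with $K_je^{2j^s}\le n/(\log n)^3$. Following the method of Wolfowitz (1957), let $\tilde\sigma_n$ be the smallest minimizer over $\tau\in\Theta$ of
$$\inf_{f\in\mathcal A}\ \max_{u\in\mathcal U_{j_n}}|\hat\Phi_n(u)-\Phi(u)g(\tau u)|.$$
This criterion is jointly continuous in $\tau$ and the data, so $\tilde\sigma_n$ is well defined and measurable.

### 3.3. Rates and optimality

**Theorem 2.** *Let $\kappa>0$. The noise associated with $K_j=\lceil e^{\kappa j^r}\rceil$ satisfies Assumptions N and T($\kappa$). If $\kappa>\kappa_0$, then for this noise and $\Theta=[\sigma_0-\delta,\sigma_0+\delta]$,*
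$$\lim_{\delta\to0}\limsup_{n\to\infty}\ \ell_n^{-r/s}\log\ \sup_{\sigma\in\Theta}\sup_{f\in\mathcal A}\mathbb E(\tilde\sigma_n-\sigma)^2=-(3\kappa-\kappa_0).$$
*Conversely, if $\kappa>\kappa_0$, then for every noise satisfying N and T($\kappa$), and every $\delta$,*
$$\liminf_{n\to\infty}\ \ell_n^{-r/s}\log\mathcal R_n(\delta)\ge-(3\kappa-\kappa_0).$$

By Lemma 2 below, T($\kappa$) implies D($\kappa$). The value $\kappa_0$ in Theorem 1 is therefore sharp for both assumptions. The transition also occurs within a single model. For the noise of Theorem 2, the risk is $\varphi_n^2/4$ when $\sigma_0<(2\alpha/\kappa)^{1/r}$, and it is smaller than every power of $1/\log n$ when $\sigma_0>(2\alpha/\kappa)^{1/r}$.

**Theorem 3.** *Let $p>0$. The noise associated with $K_j=\lceil\exp\{(j^s-j^{s/2})/(p+\frac12)\}\rceil$ satisfies Assumption N and $\mathbb E|\varepsilon|^p<\infty$. For this noise and every $\Theta$,*
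$$\sup_{\sigma\in\Theta}\sup_{f\in\mathcal A}\mathbb E(\tilde\sigma_n-\sigma)^2\le n^{-3/(2p+2)+o(1)}.$$
*Conversely, if $p\ge2$, then for every noise satisfying N and $\mathbb E|\varepsilon|^p<\infty$, and every $\delta$,*
$$\mathcal R_n(\delta)\ge n^{-3/(2p)+o(1)}.$$

For $p<1/2$, the upper bound is smaller than the parametric risk $1/n$. We leave open the critical case $\kappa=\kappa_0$ and the gap between the two exponents in Theorem 3.

## 4. Proofs: upper bounds

We apply Hoeffding's inequality to real and imaginary parts. For the mean $\bar V$ of $N$ independent complex variables bounded by 1, this gives
$$\mathbb P(|\bar V-\mathbb E\bar V|>x)\le4e^{-Nx^2/4}. \tag{5}$$

***Proof of Theorem 1 (upper bound).*** All remainders are uniform in $\sigma\in\Theta$ and $f\in\mathcal A$. Assumptions A and N give, as $u\to\infty$,
$$\Big|-\log|\Phi^Y(u)|-\sigma^su^s-\frac\alpha2u^r\Big|\le\Big(\frac\alpha2+o(1)\Big)u^r. \tag{6}$$
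By (5), the event $\{\max_{1\le j\le n}|\hat\Phi_n(j)-\Phi^Y(j)|\le t_n/2\}$ has probability at least $1-4ne^{-(\log n)^2/16}$. The loss is bounded, so its complement contributes negligibly to the risk. We work on this event.

For fixed $\eta\in(0,1)$ and $j=\lfloor(1-\eta)\ell_n^{1/s}/\sigma\rfloor$, (6) gives $|\Phi^Y(j)|\ge2t_n$ for large $n$. Hence $\hat u$ exists and $\hat u\ge j$. Also $|\Phi^Y(\hat u)|\ge t_n/2$, so that $\sigma^s\hat u^s\le(1+o(1))\ell_n$. Therefore $\hat u\sim\ell_n^{1/s}/\sigma$.

The ratio $|\Phi^Y(\hat u)|/|\hat\Phi_n(\hat u)|$ lies in $[1/2,3/2]$, and (6) yields $|\hat\sigma_n^s-\sigma^s|\le(\alpha/2+o(1))\hat u^{r-s}$. By the mean value theorem,
$$|\hat\sigma_n-\sigma|\le(1+o(1))\frac{\alpha\hat u^{r-s}}{2s\sigma^{s-1}}=(1+o(1))\frac{\varphi_n(\sigma)}2 .$$
The local upper bound follows because $\varphi_n(\sigma)/\varphi_n(\sigma_0)=(\sigma/\sigma_0)^{1-r}$. □

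***Proof of Lemma 1.*** The function $g_0$ is analytic and uniformly rapidly decreasing in a strip around the real axis, so its inverse Fourier transform decays exponentially. The bump $\phi$ belongs to the Gevrey class of order 2, so $|\phi^*(x)|\le Ce^{-c_2\sqrt{|x|}}$ for some $c_2>0$.

By the Salem–Zygmund inequality (Kahane 1985, Chapter 6), there is an absolute constant $C$ such that
$$\sup_y\Big|\sum_{k<K_j}\zeta_{jk}e^{iky}\Big|\le C\sqrt{K_j\log K_j}$$
with probability at least $1-K_j^{-2}$. By the Borel–Cantelli lemma, this holds almost surely for all $j$, with a constant depending on the signs. The inverse transform of the $j$th term of $\xi$ is then bounded by $Cw_jb_j^{-1}|\phi^*(x/b_j)|$. Hence the inverse transform $h$ of $G$ is real, even, and satisfies
$$|h(x)|\le C\mu(x),\qquad \mu(x):=e^{-c_2\sqrt{|x|}}+\sum_{j\ge J}w_jb_j^{-1}e^{-c_2\sqrt{|x|/b_j}}.$$
The function $\mu$ is integrable by (1). Moreover $\mu^*\ge0$, since $e^{-\sqrt{|x|}}$ is positive definite.

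Let $\omega$ be the density proportional to $|\phi^*|^2$. Its transform is non-negative and vanishes outside $(-1,1)$. Since $\mu(x-y)\ge e^{-c_2}\mu(x)$ for $|y|\le1$, there is $C_1$ such that $|h|\le C_1\,\omega*\mu$. Set
$$f^\varepsilon=(h+C_1\,\omega*\mu)/Z,$$
where $Z$ is the normalizing constant. Then $g=(G+C_1\omega^*\mu^*)/Z$ is positive and equals $G/Z$ for $|u|\ge1$.

Finally, $f^\varepsilon\le C\,\omega*\mu$ and $\omega\le C\mu$. Thus $\mathbb P(|\varepsilon|>x)\le C\int_{|y|>x/2}\mu$, which gives (2). □

***Proof of Proposition 1.*** We fix $\Theta$ and take $j$ large. We drop the index from $K,a,b,L$ and put $\gamma=j^{3s}K^{-1/2}$.

*Step 1: approximation of characteristic functions.* We use Maurey's sampling argument (Pisier 1981). Let $N=\lceil K/j^{3s}\rceil$, and let $\mathcal P$ be the set of functions on $\mathcal U_j$ of the form
$$l/L\mapsto\frac1N\sum_{m=1}^Ne^{il\vartheta_m},\qquad \vartheta_m\in\frac{2\pi}{L^3}\mathbb Z .$$
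By (1), $\log\#\mathcal P\le3N\log L=o(K)$.

Every characteristic function $\Phi$ is within $\gamma$ of an element of $\mathcal P$, uniformly on $\mathcal U_j$. To see this, write $\Phi(l/L)=\mathbb Ee^{ilV}$. Rounding $V$ to the nearest multiple of $2\pi/L^3$ changes these values by at most $\pi/L\le\gamma/2$. Draw $N$ independent copies of the rounded variable. By (5), the probability that their empirical mean errs by more than $\gamma/2$ somewhere on $\mathcal U_j$ is at most $4(L^2+1)e^{-j^{3s}/16}<1$.

*Step 2: a fixed approximate identity is unlikely.* Let $v_k=j+(k+3/4)/b$ for $0\le k<K$. Fix $t\ge1$ and non-random complex numbers $P_k,Q_k$, and consider the inequalities
$$|P_kG(v_k)-Q_kG(tv_k)|\le6\gamma e^{-j^s},\qquad 0\le k<K. \tag{7}$$
We claim that, for a suitable absolute constant $C_2$, they hold together with probability at most $2^{-K}$ whenever
$$|P_k|\min\{1,(t-1)K\}>C_2\,j\gamma\qquad\text{for all }k. \tag{8}$$

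Suppose that the $k$th inequality holds for both values of $\zeta_{jk}$, the other signs being fixed. Put $z=(t-1)v_kb$, so that $z\ge(t-1)K$.

If $z\ge1/4$, then $G(tv_k)$ does not depend on $\zeta_{jk}$. Subtracting the two expressions gives $|P_k|\phi(3/4)\le6j\gamma$.

If $z<1/4$, then $v_k$ and $tv_k$ lie in the same cell. The half-sum and the half-difference of the two expressions give
$$|P_kg_0(v_k)-Q_kg_0(tv_k)|\le6\gamma e^{-j^s},\qquad |P_k\phi(\tfrac34)-Q_k\phi(\tfrac34+z)|\le6j\gamma .$$
On $I_j$ we have $g_0\ge e^{-j^s}/2$ and $|g_0'|\le Cj^se^{-j^s}$. As $tv_k-v_k=z/b$, the first inequality yields
$$|P_k-Q_k|\le12\gamma+C|P_k|z/K.$$
There is $c_3>0$ such that $\phi(3/4)-\phi(3/4+z)\ge c_3z$ for $0\le z\le1/4$. The second inequality then yields
$$(c_3-C/K)\,|P_k|\,z\le(6j+12)\gamma .$$

Both cases contradict (8) if $C_2$ is large. So, under (8), at most one value of $\zeta_{jk}$ satisfies the $k$th inequality. Apart from $\zeta_{jk}$, that inequality involves only signs of cells further to the right. Condition on the signs of the blocks beyond $I_j$, and let $k$ decrease from $K-1$ to $0$. At most one vector $(\zeta_{jk})_{k<K}$ satisfies (7), which proves the claim.

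*Step 3: union bound.* Take $P,Q\in\mathcal P$ and $\sigma'\le\tau'$ in $L^{-1}\mathbb Z\cap[1/j,j]$. Let $u_k$ be a point of $\mathcal U_j$ nearest to $v_k/\sigma'$, and put
$$t=\tau'/\sigma',\qquad P_k=P(u_k),\qquad Q_k=Q(u_k).$$
There are $e^{o(K)}$ such choices, and they depend neither on $\Theta$ nor on $\mathcal A$. By Step 2 and the Borel–Cantelli lemma, almost surely, for all large $j$, none of them satisfies both (7) and (8). Fix signs with this property and with the conclusion of Lemma 1.

Now assume (4). By symmetry we may take $\sigma\le\tau$. Round $\sigma,\tau$ down to multiples $\sigma'\le\tau'$ of $1/L$, and choose $P,Q\in\mathcal P$ within $\gamma$ of $\Phi_1,\Phi_2$. We check that (7) holds.

- By (4), $|\Phi_1(u_k)G(\sigma u_k)-\Phi_2(u_k)G(\tau u_k)|\le ZK^{-1/2}e^{-j^s}\le\gamma e^{-j^s}$.
- We have $|\sigma u_k-v_k|+|\tau u_k-tv_k|\le Cj/L$, and $|G'|\le e^{Cj^s}$ on the range concerned. Replacing $\sigma u_k,\tau u_k$ by $v_k,tv_k$ therefore costs at most $\gamma e^{-j^s}$.
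- Since $|G|\le2e^{-j^s}$ on $[j,\infty)$, replacing $\Phi_1,\Phi_2$ by $P,Q$ costs at most $4\gamma e^{-j^s}$.

Hence (8) fails for some $k$. The point $u_k$ tends to infinity with $j$ and is at most $(j+2)/\underline\sigma$, so $|P_k|\ge\rho_j-\gamma$. Also $|t-\tau/\sigma|K\le CK/L\le\gamma$. It follows that
$$\rho_j\min\{1,(\tau/\sigma-1)K\}\le(C_2j+2)\gamma\le j^{3s+2}K^{-1/2}.$$
By (3), the minimum is less than 1, and the conclusion follows. □

***Proof of Theorems 2 and 3 (upper bounds).*** Both sequences $(K_j)$ satisfy (1). Write $j=j_n$ and $x_n=K_j^{-1/2}e^{-j^s}$, so that $nx_n^2\ge(\log n)^3$ and $\log L_j\le(\log n)^2$. By (5), for large $n$,
$$\mathbb P\Big(\max_{\mathcal U_j}|\hat\Phi_n-\Phi^Y|>x_n/3\Big)\le4(L_j^2+1)e^{-(\log n)^3/36}\le n^{-2}.$$
Outside this event, the minimum of the criterion is at most $x_n/3$. Hence (4) holds for $(\sigma,f)$ and $(\tilde\sigma_n,\tilde f)$, with some $\tilde f\in\mathcal A$. Under (3), Proposition 1 gives
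$$\sup_{\sigma\in\Theta}\sup_{f\in\mathcal A}\mathbb E(\tilde\sigma_n-\sigma)^2\le\overline\sigma^2\big(j^{6s+4}K_j^{-3}\rho_j^{-2}+n^{-2}\big). \tag{9}$$

In Theorem 2 we have $j_n^s\sim\ell_n$. For small $\delta$ we have $\kappa>2\alpha/\underline\sigma^r$, so (3) holds. The bound (9) is then
$$\exp\{-(3\kappa-2\alpha/\underline\sigma^r+o(1))\ell_n^{r/s}\},$$
and we let $\delta\to0$.

To check T($\kappa$), fix $\eta\in(0,1)$ in (2). The terms with $b_j\le x^{1-\eta}$ contribute at most $C\exp(-c_1x^{\eta/2})$. The other indices satisfy $\kappa j^r\ge(1-\eta+o(1))\log x$. Since $w_j=e^{-(1+o(1))j^s}$, they contribute at most
$$\exp\{-(1+o(1))((1-\eta)\kappa^{-1}\log x)^{s/r}\}.$$
As $\eta$ is arbitrary, T($\kappa$) holds.

In Theorem 3 we have $\log(K_je^{2j^s})\sim(2p+2)\log K_j$. Hence $K_{j_n}=n^{1/(2p+2)+o(1)}$ and $\rho_{j_n}=n^{-o(1)}$. So (3) holds and (9) is the stated bound. Finally, (2) gives
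$$\mathbb E|\varepsilon|^p\le C+C\sum_jw_jb_j^p\le C+C\sum_jj^Ce^{-j^{s/2}}<\infty. \qquad\square$$

## 5. Proofs: lower bounds

### 5.1. Prerequisites

The first lemma turns tail bounds into bounds on the derivatives of $g$.

**Lemma 2.** *Assume N. Let $\Lambda(u)\ge1$ satisfy $\mathbb E[\varepsilon^21_{|\varepsilon|>\Lambda(u)}]\le\Lambda(u)^2e^{-u^s}$ for large $u$. Then $g$ is twice continuously differentiable and*
$$|g^{(m)}(u)/g(u)|\le\Lambda(u)^me^{o(u^r)},\qquad m=1,2,\quad u\to\infty.$$
*Under T($\kappa$), one may take $\Lambda(u)=e^{\kappa'u^r}$ for any $\kappa'>\kappa$; in particular D($\kappa$) holds. If $\mathbb E|\varepsilon|^p<\infty$ with $p\ge2$, one may take $\Lambda(u)=e^{u^s/p}$.*

***Proof.*** Fix a large $u$ and write $\Lambda=\Lambda(u)$. Split $g=g_1+g_2$, where $g_2(v)=\mathbb E[e^{iv\varepsilon}1_{|\varepsilon|>\Lambda}]$. Then $|g_2^{(m)}|\le\Lambda^me^{-u^s}$ for $m=0,1,2$.

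All derivatives of $y\mapsto g_1(u+y/\Lambda)$ are bounded by 1. Its Taylor polynomial $Q$ at 0, of degree $N=\lceil u^s\rceil$, therefore has error at most $1/(N+1)!\le e^{-u^s}$ on $[0,1]$. By Assumption N, $\sup_{[0,1]}|Q|\le e^{-u^s+o(u^r)}$.

Markov's inequality states that $\sup_{[0,1]}|Q'|\le2N^2\sup_{[0,1]}|Q|$ for polynomials of degree at most $N$. Applying it $m$ times gives
$$|g_1^{(m)}(u)|=\Lambda^m|Q^{(m)}(0)|\le\Lambda^me^{-u^s+o(u^r)}.$$
Dividing by $|g(u)|$ proves the first assertion.

Under T($\kappa$), since $s/r>1$, we have $\mathbb P(|\varepsilon|>x)\le x^{-3}\exp\{-(\log x/\kappa')^{s/r}\}$ for large $x$. Integration gives $\mathbb E[\varepsilon^21_{|\varepsilon|>\Lambda}]\le3\Lambda^{-1}e^{-u^s}$ for $\Lambda=e^{\kappa'u^r}$. In the last case,
$$\mathbb E[\varepsilon^21_{|\varepsilon|>\Lambda}]\le\Lambda^{2-p}\,\mathbb E[|\varepsilon|^p1_{|\varepsilon|>\Lambda}]\le\Lambda^{2-p}$$
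for large $\Lambda$. □

Choose $A$ such that $\mathbb P\{2\sigma_0(|\varepsilon_1|+|\varepsilon_2|)\le A\}\ge1/2$. For a continuous integrable function $H$ with inverse Fourier transform $h$, put
$$h^\sharp(x)=\sup_{|y-x|\le A}|h(y)|,\qquad \|H\|=\int h^\sharp(x)\,dx.$$
By the choice of $A$, for $\sigma,\tau\le2\sigma_0$,
$$h^\sharp*f^\varepsilon_\sigma\ge|h|/2,\qquad h^\sharp*f^\varepsilon_\sigma*f^\varepsilon_\tau\ge|h|/2. \tag{10}$$
The next lemma is a local form of the Carlson–Beurling inequality.

**Lemma 3.** (i) *If $H$ is supported in an interval of length $T$, then $\|H\|\le C_T\|h\|_1$.*

(ii) *Let $H$ be locally Lipschitz, and let $m_j,m_j'$ bound $|H|,|H'|$ on $[j-1,j+1]$. Then*
$$\|H\|\le C\sum_{j\in\mathbb Z}\{m_j(m_j+m_j')\}^{1/2}. \tag{11}$$

***Proof.*** (i) We have $h=h*k$, where $k^*$ is a translate of a fixed smooth compactly supported function and equals 1 on the support of $H$. Then $h^\sharp\le|h|*k^\sharp$, and $k^\sharp$ does not depend on the translation.

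(ii) Write $H=\sum_jH_j$ with $H_j(u)=H(u)(1-|u-j|)_+$. For every $T>0$, the Cauchy–Schwarz inequality gives
$$\|h_j\|_1\le\sqrt{2T}\,\|h_j\|_2+\sqrt{2/T}\,\|xh_j\|_2 .$$
Optimizing in $T$ and using Plancherel's formula, we get $\|h_j\|_1\le C(\|H_j\|_2\|H_j'\|_2)^{1/2}$. Apply (i) and sum over $j$. □

### 5.2. Construction

We build two models whose characteristic functions agree on a long interval, as in Butucea and Matias (2005) and Jacod and Reiß (2014). For stable noise, $g(\sigma_2u)/g(\sigma_1u)$ is a characteristic function when $\sigma_2>\sigma_1$. This fails in general. We restore positivity by adding to the two signals components that become identical after convolution with the noise.

Fix $\eta>0$ and a positive sequence $\Delta=\Delta_n\to0$. Put
$$\sigma_1=\sigma_0,\qquad\sigma_2=\sigma_0+\Delta,\qquad M=(1+\eta)\ell_n^{1/s}/\sigma_0,\qquad R(u)=\frac{g(\sigma_2u)}{g(\sigma_1u)}.$$
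Let $\tilde R=R$ on $[-M,M]$, and $\tilde R(u)=R(\pm M)$ for $\pm u>M$. For an integer $U\ge1$, let $\chi_U(u)=\min\{1,(|u|-U)_+\}$. Given a positive, even, continuous and integrable function $W=W_n$, set
$$D(u)=W(u)\{\tilde R(u)g(\sigma_1u)-g(\sigma_2u)\}.$$
This function vanishes on $[-M,M]$.

**Proposition 2.** *Assume N, and suppose that:*

(a) *for some $U_0$ and all large $n$, $\min(W,|\tilde R|W)\ge2\underline\Phi$ on $\{|u|\ge U_0\}$;*

(b) $\lim_{U\to\infty}\limsup_{n\to\infty}(\|\chi_UW\|+\|\chi_U\tilde RW\|)=0$;

(c) $n\|D\|^2\to0$.

*Then $\liminf_n\Delta_n^{-2}\mathcal R_n(\delta)\ge1/4$ for every $\delta$.*

***Proof.*** Choose $\lambda\in(0,1/4]$ with $(1+4\lambda)\underline\Phi(u_0)<1$. Choose $C_0\ge1$ such that $|g(\sigma u)|\le C_0\underline\Phi(u)$ for all $u$ and all $\sigma\in[\sigma_0,2\sigma_0]$. Put $\gamma=\lambda/(3C_0)$, and fix $U\ge U_0$ such that the upper limit in (b) is less than $\gamma/2$.

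Let $\Phi_0(u)=(1-|u|/T)_+$, the characteristic function of a Fejér density $f_0$. We fix $T$ so large that
$$\Phi_0\ge(1+4\lambda)\underline\Phi\quad\text{on }\{u_0\le|u|\le U+1\}. \tag{12}$$

*Step 1: two signed functions.* Define
$$H_2=\chi_UW,\qquad H_1=\chi_U\tilde RW+(R-1)\Phi_0.$$
For large $n$ we have $M>\max(T,U+1)$, and so $\Phi_0+H_1=\tilde R\,(\Phi_0+H_2)$.

Wiener's lemma states that if the Fourier transform of an integrable function has no zero on a compact set, its reciprocal agrees on that set with the transform of an integrable function. Hence $\Phi_0/g(\sigma_0\cdot)=k^*$ for some $k\in L_1$. Then $(R-1)\Phi_0$ is the transform of $k*(f^\varepsilon_{\sigma_2}-f^\varepsilon_{\sigma_0})$, which tends to zero in $L_1$. By Lemma 3(i) and the choice of $U$,
$$\|H_1\|+\|H_2\|\le\gamma\qquad\text{for large }n.$$
The $H_i$ are Hermitian and vanish at 0. Their inverse transforms $h_i$ are therefore real and have integral zero.

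*Step 2: two densities in $\mathcal A$.* Let $d$ be the inverse transform of $D$, and put
$$q=2h_1^\sharp+2h_2^\sharp+\gamma\,d^\sharp/\|D\|,\qquad Z_n=1+\int q,$$
omitting the last term of $q$ if $D=0$. Then $\int q\le\lambda/C_0$. Define
$$f_1=\frac{f_0+h_1+q*f^\varepsilon_{\sigma_2}}{Z_n},\qquad f_2=\frac{f_0+h_2+q*f^\varepsilon_{\sigma_1}}{Z_n}.$$
These functions integrate to 1, and they are non-negative by (10).

For large $n$ we have $|\Phi_0+H_i|\ge(1+3\lambda)\underline\Phi$ on $\{|u|\ge u_0\}$. For $|u|\le U+1$, this follows from (12), from $H_2\ge0$ and from the uniform convergence of $R$ to 1. For $|u|\ge U+1$, it follows from (a) and $\Phi_0\ge0$. The transform of $q*f^\varepsilon_{\sigma_i}$ is bounded by $\lambda\underline\Phi$. Hence
$$|f_i^*(u)|\ge\frac{1+2\lambda}{1+\lambda}\,\underline\Phi(u),\qquad|u|\ge u_0,$$
and $f_1,f_2\in\mathcal A$.

*Step 3: the laws of the observations.* Let $p_i=f_i*f^\varepsilon_{\sigma_i}$. Both densities contain the term $q*f^\varepsilon_{\sigma_1}*f^\varepsilon_{\sigma_2}/Z_n$, which cancels in their difference. Thus
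$$Z_n(p_1^*-p_2^*)(u)=(\Phi_0+H_2)(u)\{\tilde R(u)g(\sigma_1u)-g(\sigma_2u)\}=D(u).$$
Since $h_2+2h_2^\sharp*f^\varepsilon_{\sigma_1}\ge0$, (10) gives $Z_np_2\ge\gamma|d|/(2\|D\|)$. Consequently,
$$\chi^2(p_1,p_2)=\int\frac{(p_1-p_2)^2}{p_2}\le\frac{2\|D\|}{\gamma}\int|d|\le\frac{2\|D\|^2}{\gamma}=o(1/n).$$
The total variation distance between the two laws of the sample therefore tends to zero. For any estimator $\sigma_n$, we have $(\sigma_n-\sigma_1)^2+(\sigma_n-\sigma_2)^2\ge\Delta^2/2$. Hence
$$\max_{i=1,2}\mathbb E_i(\sigma_n-\sigma_i)^2\ge\frac{\Delta^2}4\int\min(p_1^{\otimes n},p_2^{\otimes n})=(1-o(1))\frac{\Delta^2}4. \qquad\square$$

**Remark (real zeros of $g$).** The proof only needs $\Phi_0$ to be a non-negative characteristic function satisfying (12), with a compact support on which $g(\sigma_0\cdot)$ has no zero. If $g$ has zeros, choose $e_0,U_1>0$ such that $g(\sigma_0u)\ne0$ for $|u|\le e_0$ and for $|u|\ge U_1$. Let $\Psi\ge0$ be smooth, even, zero on $[-U_1,U_1]$ and equal to $u^{-2}$ near infinity.

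The inverse transform of $\Psi$ is $O((1+x^2)^{-1})$, while that of $(1-|u|/e_0)_+^2$ is at least a positive multiple of $(1+x^2)^{-1}$. So
$$\Phi_\circ(u)=(1-|u|/e_0)_+^2+e_1\Psi(u)$$
is a characteristic function for small $e_1>0$. Suppose that $u_0\ge U_1$ is so large that $\Phi_\circ\ge4\underline\Phi$ on $\{|u|\ge u_0\}$. Then the proof applies with $\lambda=1/4$, $U\ge U_1$ and $\Phi_0(u)=\Phi_\circ(u)(1-|u|/(2U+2))_+$. The rest of the proof of Theorem 1 uses Assumption N only at infinity.

In the remaining proofs, all functions are Hermitian, so we state bounds for $u>0$ and $j>0$ only. The symbol $o(1)$ denotes a quantity that tends to zero as $\min(u,n)\to\infty$, or as $\min(j,n)\to\infty$.

### 5.3. Noise below the threshold

***Proof of Theorem 1 (lower bound).*** By Lemma 2 we may assume D($\kappa$). Put $k=\kappa\sigma_0^r$, so that $k<2\alpha$. Choose
$$k/2<\alpha_1<\alpha,\qquad 0<\alpha_2<\alpha_1.$$
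Define $\sigma_2$ by $\theta:=\sigma_2^s-\sigma_0^s=\alpha_2M^{r-s}$, and take
$$W(u)=\exp\{-\alpha_1|u|^r+\theta\min(|u|,M)^s\}.$$
We have $\theta\min(u,M)^s\le\alpha_2u^r$. By Assumption N, $\log|\tilde R(u)|=-\theta\min(u,M)^s+o(1)u^r$. Therefore
$$e^{-\alpha_1u^r}\le W(u)\le e^{-(\alpha_1-\alpha_2)u^r},\qquad |\tilde R(u)|W(u)=e^{-(\alpha_1+o(1))u^r}.$$
This proves (a).

Next, $|W'/W|\le Cu^{r-1}$, and D($\kappa$) gives $|\tilde R'/\tilde R|\le e^{(k+o(1))u^r}$. For $\chi_UW$ and $\chi_U\tilde RW$, the $j$th term of (11) can be taken to be zero when $j<U$. For $j\ge U$, it is at most, respectively,
$$e^{-(\alpha_1-\alpha_2+o(1))j^r}\qquad\text{and}\qquad e^{-(\alpha_1-k/2+o(1))j^r}.$$
Both series converge, which proves (b). This is the only place where $\kappa<\kappa_0$ is used.

For $u>M$, the function $\tilde R$ is constant, and Assumptions N and D($\kappa$) give $|D(u)|+|D'(u)|\le e^{-(1+o(1))\sigma_0^su^s}$. By (11),
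$$\|D\|\le e^{-(1+o(1))\sigma_0^sM^s}=n^{-(1+\eta)^s/2+o(1)}. \tag{13}$$
This proves (c). Finally,
$$\Delta\sim\frac{\theta}{s\sigma_0^{s-1}}=\frac{\alpha_2}{\alpha}(1+\eta)^{r-s}\varphi_n(\sigma_0).$$
Apply Proposition 2, then let $\alpha_1,\alpha_2\to\alpha$ and $\eta\to0$. □

### 5.4. Noise above the threshold

In both proofs we take $W(u)=e^{-\alpha_1|u|^r}$ with $0<\alpha_1<\alpha$. With $\psi=g'/g$, we have $R=e^S$, where
$$S(u)=\int_{\sigma_0}^{\sigma_2}u\,\psi(\sigma u)\,d\sigma,\qquad S'(u)=\int_{\sigma_0}^{\sigma_2}\{\psi(\sigma u)+\sigma u\,\psi'(\sigma u)\}\,d\sigma .$$
Since $\psi'=g''/g-\psi^2$, Lemma 2 gives, for either choice of $\Lambda$ in its statement,
$$|S(u)|\le\Delta\,\Lambda(\sigma_2u)\,e^{o(1)u^r},\qquad |S'(u)|\le\Delta\,\Lambda(\sigma_2u)^2e^{o(1)u^r}. \tag{14}$$

We shall check that $|S|\le1$ on $[U_0,M]$, for some $U_0$ and all large $n$. Then $e^{-1}\le|\tilde R|\le e$ beyond $U_0$, which gives (a). On $[U_0,M]$ we also get $|R-1|\le2|S|$ and $|R'|\le e|S'|$.

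For (b), write $\chi_U\tilde RW=\chi_UW+H$ with $H=\chi_U(\tilde R-1)W$. The terms of (11) for $\chi_UW$ are at most $e^{-(\alpha_1+o(1))j^r}$. The same holds for $H$ when $j>M+1$, since $\tilde R$ is constant there. It remains to bound the terms for $H$ with $U\le j\le M+1$, and to check (c).

***Proof of Theorem 2 (lower bound).*** Take $\kappa'>\kappa$ and put $k=\kappa'\sigma_0^r$, so that $k>2\alpha$. For $0<\alpha_2<\alpha_1$, let
$$\Delta=\exp\{-(3k/2-\alpha_2)M^r\}.$$
For $u\le M$ we have $\Delta\le e^{-(3k/2-\alpha_2)u^r}$, and (14) becomes
$$|S(u)|\le e^{(\alpha_2-k/2+o(1))u^r},\qquad |S'(u)|\le e^{(\alpha_2+k/2+o(1))u^r}.$$
Since $\alpha_2<k/2$, we have $|S|\le1$ on $[U_0,M]$. The remaining terms of (11) are at most $e^{-(\alpha_1-\alpha_2+o(1))j^r}$, which proves (b). The argument for (13) applies unchanged and gives (c).

Proposition 2 now yields
$$\liminf_n\ \ell_n^{-r/s}\log\mathcal R_n(\delta)\ge-(1+\eta)^r\big(3\kappa'-2\alpha_2/\sigma_0^r\big).$$
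Let $\kappa'\to\kappa$, $\alpha_1,\alpha_2\to\alpha$ and $\eta\to0$. □

***Proof of Theorem 3 (lower bound).*** Put $k=\sigma_0^s/p$ and
$$\Delta=\exp\{-(3k/2+\eta)M^s\}.$$
For $u\le M$, (14) becomes
$$|S(u)|\le e^{(-k/2-\eta+o(1))u^s},\qquad |S'(u)|\le e^{(k/2-\eta+o(1))u^s}.$$
Thus $|S|\le1$ on $[U_0,M]$, and the remaining terms of (11) are at most $e^{-(\eta+o(1))j^s}$. This proves (b).

For $u>M$, write
$$D(u)=W(u)\big\{(R(M)-1)g(\sigma_0u)+g(\sigma_0u)-g(\sigma_2u)\big\}.$$
By (14), $|R(M)-1|\le\Delta e^{(k+o(1))u^s}$. By Lemma 2, $|g^{(m)}(\sigma u)|\le e^{(mk-\sigma_0^s+o(1))u^s}$ for $m\le2$ and $\sigma\in[\sigma_0,\sigma_2]$. Hence
$$|D(u)|\le\Delta\,e^{(k-\sigma_0^s+o(1))u^s},\qquad |D'(u)|\le\Delta\,e^{(2k-\sigma_0^s+o(1))u^s}.$$
As $p\ge2$, we have $3k/2<\sigma_0^s$. For large $n$, (11) then gives
$$\|D\|\le\Delta\,e^{(3k/2-\sigma_0^s+o(1))M^s}\le e^{-\sigma_0^sM^s}=n^{-(1+\eta)^s/2},$$
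which proves (c). By Proposition 2,
$$\liminf_n\frac{\log\mathcal R_n(\delta)}{\log n}\ge-(1+\eta)^s\Big(\frac3{2p}+\frac{\eta}{\sigma_0^s}\Big).$$
Letting $\eta\to0$ completes the proof. □
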